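\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Proposition}{Proposition}
\newcommand{\T}{^{\intercal}}
\newcommand{\rank}{{\rm rank}}

\begin{document}

\title{Structured Matrix Completion with Unknown Rank:\\ A Short Proof of the Recovery Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structured matrix completion (SMC) is the problem of recovering an approximately low-rank matrix from some of its rows and columns. The main theorem of Cai, Cai and Zhang bounds the Schatten-$q$ loss of an SMC estimator that chooses its rank by thresholding. Its proof uses two rounds of singular subspace perturbation and several series expansions. We give a proof that uses neither. It rests on one elementary inequality for the truncated singular value decomposition, applied once to the observed rows and once to the observed columns. The theorem is obtained in full, for a larger range of thresholds and with the constant $6.5$ reduced to $2.5$. A few more lines give the bound for known rank with a sharp leading constant.
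\end{abstract}

\section{Introduction}
\label{sec.intro}

Much of the theory of matrix completion concerns entries that are revealed at random \citep{CR,Recht}. When several studies are merged, however, some variables are never measured on some subjects, and a whole block of the data matrix is absent. With genomic studies in mind, \citet{CCZ} formulated this problem as \emph{structured matrix completion} (SMC) and gave an estimator with a deterministic error bound. The purpose of this paper is to prove that bound by a short, direct argument. We first describe the model and then the related work.

\subsection{Structured Matrix Completion Model}

Let $A\in\mathbb{R}^{p_1\times p_2}$ be partitioned as
\begin{equation}\label{eq:block}
A=\begin{bmatrix}A_{11}&A_{12}\\ A_{21}&A_{22}\end{bmatrix},
\qquad A_{11}\in\mathbb{R}^{m_1\times m_2},\quad m_1<p_1,\quad m_2<p_2,
\end{equation}
where every block except $A_{22}$ is observed and $A$ is close to a matrix of unknown rank $r$. The estimator of \citet{CCZ} compresses $A_{11}$ to an $s\times s$ core using singular vectors of the observed rows and columns, and fills in $A_{22}$ by a Schur complement formula. It uses the largest level $s=\hat r$ that passes a thresholding test. Their Theorem 2 bounds the resulting error by a multiple of the distance from $A$ to rank $r$, provided that there is a gap after the $r$th singular value.

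The difficulty is that $\hat r$ may exceed $r$, so the core may be nearly singular. The original proof applies a singular subspace perturbation bound to the observed rows and columns. It then takes a singular value decomposition (SVD) of the core, applies the perturbation bound again, splits the estimator into twelve auxiliary blocks, and controls the inverses by Neumann series. We know of no other proof of the theorem.

Our proof has two steps. First, the level $s=r$ passes the test, so $\hat r\ge r$. Second, \emph{every} level $s\ge r$ that passes the test gives an accurate estimate, whether or not there is a gap. The small singular values of the selected core are never examined. Both steps come from Lemma \ref{lm:truncation}, which compares a truncated SVD of a matrix with an orthogonal projection of the same matrix. Beyond basic properties of singular values, only the Eckart--Young--Mirsky theorem is used.

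\subsection{Related Work}

The SMC estimator is a relative of the skeleton, or CUR, approximations of numerical linear algebra. Our second step adapts a standard device from that literature, by which a residual that is small on the sampled columns is shown to be small on all columns. The closest forms are Lemma 2.2 and Corollary 2.4 of \citet{CD}, and the oblique projection arguments of \citet{SE} and \citet[Theorem 3.3]{PN}. \citet{HH} and \citet{Huang} give perturbation bounds for CUR approximations in which $A_{11}$ is truncated by its own SVD. These papers do not treat the rank selection rule of SMC, and so do not supply our first step. \citet{Zhang} uses a similar selection rule for tensor completion.

That low-rank approximation errors can be controlled without a gap is the theme of \citet{DI}. The closest result to Lemma \ref{lm:truncation} is Theorem 1 of \citet{LHZ}, on the truncated SVD of a low-rank matrix plus an arbitrary perturbation. We split the error into the same two terms as they do. In our setting these terms are orthogonal on both sides, as in the classical formula for the difference of two orthogonal projections \citep{SS}. This lowers the spectral norm constant from $2$ to $1$, which is what lets the first step reach the thresholds of \citet{CCZ}.

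\subsection{Organization of the Paper}

Section \ref{sec.method} recalls the estimators and states an error bound for a fixed truncation level. Section \ref{sec.theory} states the recovery theorems, and Section \ref{sec.discussion} comments on the role of the gap. All proofs are in the supplement that follows the references.

\section{Structured Matrix Completion: Methodology}
\label{sec.method}

We first fix notation. The singular values of a matrix $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$. For $1\le q\le\infty$, their $\ell_q$ norm is the Schatten-$q$ norm $\|B\|_q$. We write $\|B\|=\|B\|_\infty$, and $|x|$ for the Euclidean length of a vector. Recall that $\|XBY\|_q\le\|X\|\|B\|_q\|Y\|$. Keeping the first $s$ terms of an SVD of $B$ gives $B_{\max(s)}$; ties may be broken arbitrarily. The Eckart--Young--Mirsky theorem \citep{Mirsky} states that
\begin{equation}\label{eq:EYM}
\|B-B_{\max(s)}\|_q\le\|B-X\|_q\qquad\text{whenever }\rank(X)\le s.
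\end{equation}

Given $1\le r\le\min(m_1,m_2)$, write
\[
L=A_{\max(r)}=U_{\bullet1}\Sigma_1V_{\bullet1}\T,\qquad E=A_{-\max(r)}=A-L,
\]
where $\Sigma_1$ is $r\times r$ diagonal and $U_{\bullet1},V_{\bullet1}$ hold the first $r$ left and right singular vectors of $A$. Split these as
\[
U_{\bullet1}=\begin{bmatrix}U_{11}\\U_{21}\end{bmatrix},\quad
V_{\bullet1}=\begin{bmatrix}V_{11}\\V_{21}\end{bmatrix},\qquad
U_{11}\in\mathbb{R}^{m_1\times r},\quad V_{11}\in\mathbb{R}^{m_2\times r},
\]
and set
\[
u=\sigma_{\min}(U_{11})\le1,\qquad v=\sigma_{\min}(V_{11})\le1.
\]
We assume throughout that $u,v>0$. This is implicit in \citet{CCZ}, whose thresholds and bounds involve $1/u$ and $1/v$. The first block row of \eqref{eq:block} is denoted by $A_{1\bullet}$, and its two block columns by $A_{\bullet1}$ and $A_{\bullet2}$. The blocks of $L$ and $E$ are named in the same way.

\subsection{Recovery at a Fixed Truncation Level}

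For $1\le s\le\min(m_1,m_2)$, let $M_s\in\mathbb{R}^{m_1\times s}$ hold the first $s$ left singular vectors of $A_{1\bullet}$, and let $N_s\in\mathbb{R}^{m_2\times s}$ hold the first $s$ right singular vectors of $A_{\bullet1}$. The core is $Z_s=M_s\T A_{11}N_s$, which is $Z_{11,[1:s,1:s]}$ in the notation of \citet{CCZ}. When it is nonsingular, define
\[
D_{R,s}=A_{21}N_sZ_s^{-1},\qquad D_{C,s}=Z_s^{-1}M_s\T A_{12},\qquad
\hat A_{22}^{(s)}=A_{21}N_sZ_s^{-1}M_s\T A_{12}.
\]
The following bound makes no assumption on the singular values of $A$.

\begin{Proposition}\label{pr:level}
If $r\le s\le\min(m_1,m_2)$ and $Z_s$ is nonsingular, then for all $1\le q\le\infty$,
\[
\big\|\hat A_{22}^{(s)}-A_{22}\big\|_q\le\sqrt{1+\|D_{R,s}\|^2}\,\Big(\frac{2^{1/q}}{v}+1\Big)\|A_{-\max(r)}\|_q .
\]
\end{Proposition}

\subsection{Choice of the Truncation Level}

The two algorithms of \citet{CCZ} differ only in how they choose $s$.

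\medskip
\noindent{\bf Algorithm 1 (given $r$).} Return $\hat A_{22}=\hat A_{22}^{(r)}$.

\medskip
\noindent{\bf Algorithm 2 (unknown $r$).} Under row thresholding, let $\hat r$ be the largest $s\le\min(m_1,m_2)$ for which $Z_s$ is nonsingular and $\|D_{R,s}\|\le T_R$. Under column thresholding, use $\|D_{C,s}\|\le T_C$ instead. Return $\hat A_{22}=\hat A_{22}^{(\hat r)}$, or $\hat A_{22}=0$ if no $s$ qualifies.

\medskip
Thus the test in Algorithm 2 controls the only quantity in the bound of Proposition \ref{pr:level} that depends on $s$.

\section{Theoretical Analysis}
\label{sec.theory}

The two theorems below are numbered as in \citet{CCZ}, and each implies its counterpart there. Theorem \ref{th:unknown} is the main result, and its proof does not use Theorem \ref{th:known}. We start with a given rank, where $\sigma_r(A)>0$ is needed for Algorithm 1 to be defined.

\begin{Theorem}\label{th:known}
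Suppose that $\sigma_r(A)>0$ and $\sigma_{r+1}(A)\le\theta\,\sigma_r(A)\,uv$ for some $0\le\theta\le1/2$. Then $Z_r$ is nonsingular, and for all $1\le q\le\infty$ the output of Algorithm 1 satisfies
\begin{equation}\label{eq:known}
\|\hat A_{22}-A_{22}\|_q\le\frac{\|A_{-\max(r)}\|_q}{(1-\theta-\theta^2u^2)\,uv}
\le\frac{2}{v}\Big(1+\frac1u\Big)\|A_{-\max(r)}\|_q .
\end{equation}
\end{Theorem}

\begin{Remark}{\rm
\citet{CCZ} take $\theta=1/2$ and obtain the factor $3(1+1/u)(1+1/v)$. The example behind their lower bound shows that the first inequality in \eqref{eq:known} is sharp as $\theta\to0$. Take $m_1=m_2=r=1$ and $A=ab\T+\varepsilon e_2e_2\T$, with unit vectors $a,b\in\mathbb{R}^2$ such that $a_1b_1\ne0$. The error is $|\varepsilon|$, while $\sigma_2(A)=|\varepsilon a_1b_1|/\sigma_1(A)\sim|\varepsilon|uv$ as $\varepsilon\to0$.
}\end{Remark}

The next theorem covers the data-driven choice of the rank.

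\begin{Theorem}\label{th:unknown}
Suppose that, for some $1\le r\le\min(m_1,m_2)$,
\begin{equation}\label{eq:gap}
\sigma_{r+1}(A)\le\tfrac14\,\sigma_r(A)\,uv .
\end{equation}
For all $1\le q\le\infty$, Algorithm 2 with row thresholding and $T_R\ge4/(3u)$ satisfies
\begin{equation}\label{eq:row}
\|\hat A_{22}-A_{22}\|_q\le2.5\,T_R\Big(\frac1v+1\Big)\|A_{-\max(r)}\|_q ,
\end{equation}
and Algorithm 2 with column thresholding and $T_C\ge4/(3v)$ satisfies
\begin{equation}\label{eq:column}
\|\hat A_{22}-A_{22}\|_q\le2.5\,T_C\Big(\frac1u+1\Big)\|A_{-\max(r)}\|_q .
\end{equation}
\end{Theorem}

\begin{Remark}{\rm
Theorem 2 of \citet{CCZ} assumes the same gap \eqref{eq:gap}, requires $T_R\ge1.36/u+0.35$ and $T_C\ge1.36/v+0.35$, and has $6.5$ in place of $2.5$. Since $4/3<1.36$, it is contained in Theorem \ref{th:unknown}. Their corollaries on randomly chosen rows and columns and on random singular vectors combine that theorem with probabilistic lower bounds on $u$ and $v$, so they follow as before.
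}\end{Remark}

\section{Discussions}
\label{sec.discussion}

The gap \eqref{eq:gap} is used only to show that $\hat r\ge r$. By Proposition \ref{pr:level}, for any matrix $A$ and any threshold, row thresholding satisfies
\[
\|\hat A_{22}-A_{22}\|_q\le\sqrt{1+T_R^2}\,\Big(\frac{2^{1/q}}{v}+1\Big)\|A_{-\max(r)}\|_q
\]
simultaneously for all $1\le r\le\hat r$ whose corresponding $v$ is positive. \citet{CCZ} observed in simulations that Algorithm 2 does well when the singular values decay smoothly, and left the theory of that case open. The bound above gives a partial explanation: when a large rank is selected, the error is governed by a correspondingly short tail. We do not prove a lower bound on $\hat r$ in the absence of a gap.

\newpage
\appendix
\begin{center}
{\Large Supplement to ``Structured Matrix Completion with Unknown Rank''}
\end{center}

\section{Technical Tools}

Two lemmas are needed. The first holds for an arbitrary matrix.

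\begin{Lemma}\label{lm:truncation}
Let $B\in\mathbb{R}^{m\times n}$, let $s\le\min(m,n)$, and let $P$ be an orthogonal projection on $\mathbb{R}^n$ of rank at most $s$. Then for all $1\le q\le\infty$, with $2^{1/\infty}=1$,
\[
\|B_{\max(s)}-BP\|_q\le2^{1/q}\|B-BP\|_q .
\]
\end{Lemma}

We apply it to $A_{1\bullet}$ and to $A_{\bullet1}\T$. Since $L_{1\bullet}=A_{1\bullet}V_{\bullet1}V_{\bullet1}\T$ and $L_{\bullet1}=U_{\bullet1}U_{\bullet1}\T A_{\bullet1}$, and since $E_{1\bullet}$ and $E_{\bullet1}$ are submatrices of $E$, this gives
\begin{align}
\|M_rM_r\T A_{1\bullet}-L_{1\bullet}\|&\le\|E\|=\sigma_{r+1}(A),\label{eq:rows}\\
\|A_{\bullet1}N_sN_s\T-L_{\bullet1}\|_q&\le2^{1/q}\|E\|_q\qquad(s\ge r).\label{eq:cols}
\end{align}

The second lemma bounds the test statistic at the level $s=r$.

\begin{Lemma}\label{lm:test}
Suppose that $\sigma_r(A)>0$ and $\sigma_{r+1}(A)\le\theta\,\sigma_r(A)\,uv$ with $0\le\theta\le1/2$. Put $c=\sqrt{1-\theta^2u^2}$, so that $\theta<c\le1$. Then $Z_r$ is nonsingular and
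\[
1+\|D_{R,r}\|^2\le\frac{1}{u^2(c-\theta)^2}.
\]
\end{Lemma}

\subsection*{Proof of the Technical Lemmas}

\noindent{\bf Proof of Lemma \ref{lm:truncation}.}
Let $Q$ be the orthogonal projection onto the first $s$ left singular vectors of $B$. Then $B_{\max(s)}=QB$ and
\[
QB-BP=QB(I-P)-(I-Q)BP .
\]
The two terms on the right have orthogonal column spaces and orthogonal row spaces. Hence the nonzero singular values of $QB-BP$ are those of the two terms taken together. Each term has Schatten-$q$ norm at most $\|B-BP\|_q$. This is clear for the first, and for the second $\|(I-Q)BP\|_q\le\|B-B_{\max(s)}\|_q\le\|B-BP\|_q$ by \eqref{eq:EYM}. \quad$\square$

\medskip
\noindent{\bf Proof of Lemma \ref{lm:test}.}
Write $M=M_r$ and $N=N_r$. Let $x\in\mathbb{R}^r$ be a unit vector and $y=A_{\bullet1}Nx$. By the definition of $N$ and the identity $U_{\bullet1}\T A_{\bullet1}=\Sigma_1V_{11}\T$,
\[
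|y|\ge\sigma_r(A_{\bullet1})\ge\sigma_r(A)\,v>0,\qquad\text{so}\qquad\sigma_{r+1}(A)\le\theta u|y| .
\]
The vector $y$ is the orthogonal sum of $L_{\bullet1}Nx$ and $E_{\bullet1}Nx$. The latter has length at most $\sigma_{r+1}(A)$, so $|L_{\bullet1}Nx|\ge c|y|$. The former equals $U_{\bullet1}a$ for some $a\in\mathbb{R}^r$, so $|L_{11}Nx|=|U_{11}a|\ge u|a|\ge uc|y|$. By \eqref{eq:rows}, restricted to the first $m_2$ columns,
\[
|Z_rx|=|MM\T A_{11}Nx|\ge|L_{11}Nx|-\sigma_{r+1}(A)\ge u(c-\theta)|y|>0 .
\]
Thus $Z_r$ is nonsingular. Moreover,
\[
|Z_rx|^2+|D_{R,r}Z_rx|^2=|M\T A_{11}Nx|^2+|A_{21}Nx|^2\le|y|^2\le\frac{|Z_rx|^2}{u^2(c-\theta)^2}.
\]
The bound follows because $Z_rx$ takes every direction in $\mathbb{R}^r$. \quad$\square$

\section{Proofs of the Results in the Main Paper}

\subsection*{Proof of Proposition \ref{pr:level}}

Let $W=[\,-D_{R,s}M_s\T\quad I_{p_1-m_1}\,]$. Directly from the definitions,
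\[
WA_{\bullet2}=A_{22}-\hat A_{22}^{(s)},\qquad WA_{\bullet1}N_s=0,\qquad WW\T=I+D_{R,s}D_{R,s}\T .
\]
In particular $\|W\|^2=1+\|D_{R,s}\|^2$. If $G$ is any solution of $V_{11}\T G=V_{21}\T$, then $L_{\bullet2}=L_{\bullet1}G$, and therefore
\begin{equation}\label{eq:identity}
A_{22}-\hat A_{22}^{(s)}=W\Big\{\big(L_{\bullet1}-A_{\bullet1}N_sN_s\T\big)G+E_{\bullet2}\Big\}.
\end{equation}
Take $G=V_{11}(V_{11}\T V_{11})^{-1}V_{21}\T$, for which $\|G\|\le1/v$. By \eqref{eq:cols}, the matrix in braces has Schatten-$q$ norm at most $(2^{1/q}/v+1)\|E\|_q$. \quad$\square$

\subsection*{Proof of Theorem \ref{th:known}}

By Lemma \ref{lm:test}, $Z_r$ is nonsingular and, at $s=r$, we have $\|W\|\le1/\{u(c-\theta)\}$. We use \eqref{eq:identity} with a different $G$. Write $N=N_r$ and $K=V_{11}\T N\in\mathbb{R}^{r\times r}$. Since
\[
\|\Sigma_1V_{11}\T(I-NN\T)\|=\|U_{\bullet1}\T A_{\bullet1}(I-NN\T)\|\le\sigma_{r+1}(A),
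\]
we have $\|V_{11}\T(I-NN\T)\|\le\theta uv$. Hence, in the positive semidefinite order,
\[
KK\T=V_{11}\T V_{11}-V_{11}\T(I-NN\T)V_{11}\succeq c^2v^2I .
\]
Take $G=NK^{-1}V_{21}\T$. Then $V_{11}\T G=V_{21}\T$ and $NN\T G=G$, so \eqref{eq:identity} becomes
\[
A_{22}-\hat A_{22}=W(E_{\bullet2}-E_{\bullet1}G)=WE\begin{bmatrix}-G\\ I\end{bmatrix}.
\]
Multiplying $KK\T+V_{21}\T V_{21}\preceq V_{\bullet1}\T V_{\bullet1}=I$ by $K^{-1}$ on the left and by its transpose on the right gives $1+\|G\|^2\le\|K^{-1}\|^2\le(cv)^{-2}$. Consequently
\[
\|\hat A_{22}-A_{22}\|_q\le\|W\|\,\|E\|_q\sqrt{1+\|G\|^2}\le\frac{\|E\|_q}{c(c-\theta)\,uv}.
\]
Both inequalities in \eqref{eq:known} follow, because $c(c-\theta)\ge1-\theta-\theta^2u^2\ge(2-u^2)/4\ge1/(2+2u)$. \quad$\square$

\subsection*{Proof of Theorem \ref{th:unknown}}

Transposing $A$ exchanges the two thresholding rules and exchanges $u$ with $v$, so it suffices to prove \eqref{eq:row}. We may assume $\sigma_r(A)>0$. Indeed, if $A=0$ the algorithm returns $0$. If $0<\rank(A)<r$, we replace $r$ by $\rank(A)$, which keeps $E=0$ and \eqref{eq:gap} and does not decrease $u$ or $v$.

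Apply Lemma \ref{lm:test} with $\theta=1/4$. Since $c\le1$, we have $(c-\tfrac14)^2\ge c^2-\tfrac12+\tfrac1{16}=(9-u^2)/16$. Thus $Z_r$ is nonsingular and
\[
1+\|D_{R,r}\|^2\le\frac{16}{u^2(9-u^2)}=\frac{16}{9(9-u^2)}+\frac{16}{9u^2}\le1+T_R^2 .
\]
So the level $s=r$ passes the test, and $\hat r\ge r$. Proposition \ref{pr:level} with $s=\hat r$ now gives
\[
\|\hat A_{22}-A_{22}\|_q\le\sqrt{1+T_R^2}\,\Big(\frac{2^{1/q}}{v}+1\Big)\|E\|_q\le2.5\,T_R\Big(\frac1v+1\Big)\|E\|_q ,
\]
where the last step uses $2^{1/q}\le2$, and $\sqrt{1+T_R^2}\le\frac54T_R$ for $T_R\ge\frac43$. \quad$\square$

\end{document}
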